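# A characterization of extension sets for SOC-monotone and SOC-convex functions and their matrix analogues

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when a function given on a set $F\subseteq(0,\infty)$ extends to an SOC-monotone (SOC-convex) function on $(0,\infty)$, or more generally to a matrix monotone (matrix convex) function of a fixed order $n\ge2$. Call $F$ an extension set if, for some $m$, such an extension exists whenever every $m$ of the data can be interpolated by an operator monotone (operator convex) function on $(0,\infty)$. We characterize the extension sets for every $n\geq 2$ by a condition on the ratios of consecutive points and on the parity of their positions. Geometric progressions and sets without isolated points are extension sets. This gives a fixed-order counterpart of the extension theorems of Chandler and Donoghue. On the other hand, for every $N\ge2$ there is an $N$-monotone function on $2N+2$ points which has no SOC-monotone extension to an open interval. We also show that SOC-monotone interpolation of finite data on $(0,\infty)$ is equivalent to an explicit system of linear matrix inequalities with blocks of size at most three.

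**Keywords** Second-order cone · SOC-monotone function · SOC-convex function · Matrix monotone function · Extension · Interpolation

**Mathematics Subject Classification** 26A48 · 26A51 · 41A29 · 47A63 · 90C22

## 1 Introduction

Let $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}:\|x_2\|\le x_1\}$ be the second-order cone (SOC), and order $\mathbb R^l$ by this cone. A vector $x=(x_1,x_2)$ has the spectral values $\lambda_\pm=x_1\pm\|x_2\|$. If they lie in the domain of a real function $f$, one sets
$$
f^{\rm soc}(x)=\tfrac12f(\lambda_-)(1,-\bar x_2)+\tfrac12f(\lambda_+)(1,\bar x_2),
$$
where $\bar x_2$ is a unit vector with $x_2=\|x_2\|\bar x_2$. A function on an interval is *SOC-monotone* (*SOC-convex*) if $f^{\rm soc}$ is monotone (convex) for this order in every dimension $l$.

Similarly, $f$ is *$n$-monotone* on a set $F\subseteq\mathbb R$ if $A\preceq B$ implies $f(A)\preceq f(B)$ for Hermitian $n\times n$ matrices with spectra in $F$. It is *$n$-convex* on an interval if $A\mapsto f(A)$ is convex on the matrices with spectra in that interval. Functions with these properties for every $n$ are *operator monotone* and *operator convex* [13, 14]. Chen, Chen, Pan and Zhang [5] proved that, on an open interval, the SOC-monotone and SOC-convex functions are the 2-monotone and 2-convex functions. Their differentiability assumptions can be removed by mollification; see also [15]. Their criteria involve only two points at a time, and local criteria are now known for every order [6, 9, 10, 11].

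These criteria apply to a function that is already defined on an interval. To construct a function with prescribed values, or to join prescribed pieces, one needs an extension theorem. At infinite order such theorems exist. Chandler [4] proved that an operator monotone function on an open set extends to the convex hull, and Donoghue [7] treated arbitrary sets. At finite order, Heinävaara [11] characterized the $n$-monotone functions on arbitrary sets and showed that they need not have $n$-monotone extensions [11, Theorem 7.5]. This leaves the question whether a sufficiently high finite order on the set guarantees an extension of order $n$. To our knowledge, it has not been answered even for $n=2$, which is the case of the second-order cone.

In this paper we answer the question for every $n\ge2$, and we treat convex functions at the same time. We call $f:F\to\mathbb R$, with $F\subseteq(0,\infty)$, *$m$-consistent* if on each subset of at most $m$ points it agrees with an operator monotone (operator convex) function on $(0,\infty)$. We call $F$ an *extension set of order $n$* if, for some $m$, every $m$-consistent function on $F$ extends to an $n$-monotone ($n$-convex) function on $(0,\infty)$. In the monotone case, when $\inf F=0$ and $\sup F=\infty$, it is equivalent to ask that for some $N$ every $N$-monotone function on $F$ has such an extension.

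The answer depends on the following property. A *run* of $F$ is a finite sequence $t_1<\dots<t_w$ with $F\cap[t_1,t_w]=\{t_1,\dots,t_w\}$. Given $d\ge2$, a *block* of the run is a set $\{t_i,\dots,t_{i+d-1}\}$. Its *parity* is that of $i$, and it is *$L$-short* if $t_{i+d-1}\le Lt_i$. We say that $F$ is *$d$-balanced* if there are $w$ and $L\ge2$ such that every run of $w$ points contains an $L$-short block of each parity. Our main result, Theorem 4.1, is that

> *a set $F\subseteq(0,\infty)$ is an extension set of order $n\geq 2$ if and only if it is $d$-balanced, where $d=2n-2$ in the monotone case and $d=2n-1$ in the convex case.*

For a balanced set we bound $m$ in terms of $n$, $w$ and $L$. No bound holds for all finite sets. Indeed, there are arbitrarily large finite data sets with no SOC-monotone interpolant, although every proper subset has an operator monotone interpolant (Corollary 4.2). Hence no test of a bounded number of data at a time can play the role that the two-point criteria of [5] play on intervals. In Sect. 5 we give an exact global test for SOC-monotone interpolation.

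The form of the question follows the finiteness principles for Whitney's extension problem [8], and consistency is modeled on the interpolation classes studied in [1]. We use the divided difference criteria of [11] throughout. The idea of splicing two rational functions obtained by separating residues according to sign also comes from [11]. The additional ingredients are a gluing procedure with rational multipliers, in Sect. 3, and a quantity which is almost monotone along arbitrarily long runs, in Sect. 4.

We end with some notation. The letter $J$ denotes an open interval. For a finite set $X$, we write $\omega_X(t)=\prod_{x\in X}(t-x)$, and $f[X]=\sum_{x\in X}f(x)/\omega_X'(x)$ is the divided difference of $f$ on $X$. For sets, $X<Y$ means $\max X<\min Y$. Removable singularities are always understood to be removed.

## 2 Preliminaries

We treat the two cases together. Let $\varepsilon=1$ in the monotone case and $\varepsilon=2$ in the convex case. Fix $n\ge2$ and put
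$$
k=2n-2+\varepsilon,\qquad d=k-1.
$$
Let $\mathcal P_n(J)$ be the class of $n$-monotone ($n$-convex) functions on $J$, and write $\mathcal P_n$ when $J=(0,\infty)$. Let $\mathcal O$ be the class of operator monotone (operator convex) functions on $(0,\infty)$. The letter $q$ always denotes a real polynomial of degree at most $n-1$.

**Proposition 2.1** [11, Theorems 1.3, 1.4 and 1.7]

(a) *A function $f$ belongs to $\mathcal P_n(J)$ if and only if $(fq^2)[X]\ge0$ for every $q$ and every $X\subset J$ with $k+1$ points.*

(b) *If $f$ is $N$-monotone on a set $F$, then $(fp^2)[X]\ge0$ whenever $1\le j\le N$, the set $X\subseteq F$ has $2j$ points, and $p$ is a real polynomial of degree at most $j-1$.*

We call a continuous function $\varphi$ on $(0,\infty)$ *admissible* if $(\varphi q^2)^{(k)}\ge0$ in the sense of distributions for every $q$. This is a local property. By mollification and part (a), admissible functions belong to $\mathcal P_n$.

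Put $\ell_\lambda(t)=1-\lambda+\lambda t$. By the theorems of Löwner, Kraus and Bendat–Sherman [2, 3, 13, 14], the class $\mathcal O$ consists of the functions
$$
g(t)=P(t)+\int_{[0,1]}\phi_\lambda(t)\,d\mu(\lambda),\qquad \phi_\lambda(t)=\frac{(t-1)^\varepsilon}{\ell_\lambda(t)},\tag{1}
$$
where $P$ is a polynomial of degree less than $\varepsilon$ and $\mu$ is a finite positive measure. We shall also use (1) with signed measures. For $\lambda>0$, the zero of $\ell_\lambda$ is $1-1/\lambda\le0$, and $(1/\ell_\lambda)[X]=(-\lambda)^{|X|-1}/\prod_{x\in X}\ell_\lambda(x)$. Polynomial division by $\ell_\lambda$ therefore gives
$$
g[X]=\int\frac{(-\lambda)^{|X|-1-\varepsilon}}{\prod_{x\in X}\ell_\lambda(x)}\,d\mu(\lambda)\qquad(|X|>\varepsilon)\tag{2}
$$
and
$$
(gq^2)^{(k)}(t)=k!\int\frac{\hat q(\lambda)^2}{\ell_\lambda(t)^{k+1}}\,d\mu(\lambda),\qquad \hat q(\lambda)=\lambda^{n-1}q(1-1/\lambda).\tag{3}
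$$
The case $\lambda=0$ follows by continuity. In particular, the members of $\mathcal O$ are admissible.

Our first two lemmas provide the basic operations for joining members of $\mathcal O$.

**Lemma 2.1** *Let $g,h\in\mathcal O$ and $b>0$. Suppose that $h(t)-g(t)=(t-b)^de(t)$, where $e$ is analytic near $b$ and $e(b)\ge0$. Then the function equal to $g$ on $(0,b]$ and to $h$ on $[b,\infty)$ is admissible.*

*Proof* Call this function $\varphi$. The derivatives of $\varphi q^2$ of order less than $d$ are continuous, and the derivative of order $d$ jumps at $b$ by $d!\,e(b)q(b)^2\ge0$. Since $k=d+1$, the assertion follows from (3). $\square$

**Lemma 2.2** *Let $g,h\in\mathcal O$ have measures $\mu,\nu$. Let $\chi$ be a real rational function which is finite at infinity and whose poles are simple and are zeros of $h-g$ in $(0,\infty)$. Then $g+\chi(h-g)$ has the form (1) with the measure*
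$$
(1-\tilde\chi)\mu+\tilde\chi\nu,\qquad \tilde\chi(\lambda)=\chi(1-1/\lambda).
$$
*In particular, it belongs to $\mathcal O$ if $0\le\chi\le1$ on $(-\infty,0]$.*

*Proof* Put $\Delta=h-g$. We must show that $\chi\Delta$ has the form (1) with the measure $\tilde\chi(\nu-\mu)$. By partial fractions, it suffices to consider $\chi(t)=1/(t-z)$ with $\Delta(z)=0$. Then $\chi(t)\Delta(t)=\Delta[z,t]$. The product rule for divided differences gives
$$
\ell_\lambda(z)\phi_\lambda[z,t]+\lambda\phi_\lambda(t)=\frac{(t-1)^\varepsilon-(z-1)^\varepsilon}{t-z}.
$$
The right side is a polynomial of degree less than $\varepsilon$, and $-\lambda/\ell_\lambda(z)=\tilde\chi(\lambda)$. Divide by $\ell_\lambda(z)$ and integrate against $\nu-\mu$. $\square$

Next we use the Markov–Krein theorem [12, Chapter III] in the following form. Among the positive measures on $[0,1]$ which have the same moments of orders $0,\dots,r-1$ as a given one, there is a measure that maximizes $\int\psi$ simultaneously for all $\psi\in C^r[0,1]$ with $\psi^{(r)}>0$. There is also one that minimizes all these integrals.

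**Lemma 2.3** *Let $g,h\in\mathcal O$ agree on a finite set $T\subset(0,\infty)$ with $|T|>\varepsilon$. Then there is $R\in\mathcal O$ which agrees with them on $T$ and satisfies*
$$
(R-g)/\omega_T\ge0,\qquad (R-h)/\omega_T\ge0\qquad\text{on }(0,\infty).
$$

*Proof* Write $T=\{t_1,\dots,t_W\}$ and $r=W-\varepsilon$. To a function $u$ of the form (1), with a signed measure $\mu$, associate $d\sigma=d\mu/\prod_i\ell_\lambda(t_i)$. By (2), $u$ agrees on $T$ with a polynomial of degree less than $\varepsilon$ if and only if $\sigma$ annihilates
$$
\lambda^{j}\prod_{i>j+\varepsilon+1}\ell_\lambda(t_i),\qquad j=0,\dots,r-1.
$$
These polynomials have degree less than $r$ and vanish at $0$ to distinct orders. Hence they form a basis of the polynomials of degree less than $r$.

It follows that the measures $\sigma$ of $g$ and $h$ have the same first $r$ moments. Moreover, each positive measure with these moments comes from a member of $\mathcal O$ that agrees with $g$ on $T$. If $u$ vanishes on $T$, then
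$$
\frac{u(t)}{\omega_T(t)}=u[T\cup\{t\}]=(-1)^r\int\frac{\lambda^r}{\ell_\lambda(t)}\,d\sigma(\lambda)\qquad(t\notin T).
$$
The $r$th derivative of the integrand with respect to $\lambda$ is $r!/\ell_\lambda(t)^{r+1}>0$. We obtain $R$ from the maximizing measure if $r$ is even, and from the minimizing measure if $r$ is odd. $\square$

The next lemma reduces extension to finite sets.

**Lemma 2.4** *Let $F\subseteq(0,\infty)$ and $f:F\to\mathbb R$. If the restriction of $f$ to each finite subset extends to a member of $\mathcal P_n$, then so does $f$.*

*Proof* We may suppose that $F$ is infinite. Fix $E_0\subset F$ with $d$ points, and let $\varphi\in\mathcal P_n$ agree with $f$ on $E_0$. For $t\notin E_0$ and $z\ne t$ close to $t$, apply Proposition 2.1(a) to $X=E_0\cup\{t,z\}$ and $q(x)=x-z$. The only unknown value in the resulting inequality is $\varphi(t)$, and its coefficient is $(t-z)/\omega_{E_0}(t)$. Taking $z$ on either side of $t$ bounds $\varphi(t)$ from above and below, independently of $\varphi$.

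The class $\mathcal P_n$ is closed under pointwise convergence. Thus the sets $\{\varphi\in\mathcal P_n:\varphi=f\text{ on }E\}$, for finite $E$ with $E_0\subseteq E\subset F$, are compact in the product topology. They have the finite intersection property, so they have a common member. $\square$

Finally, we compare consistency with matrix monotonicity on $F$.

**Lemma 2.5** *Let $\varepsilon=1$, $N\ge2$ and $F\subseteq(0,\infty)$. Every $2N$-consistent function on $F$ is $N$-monotone. If $\inf F=0$ and $\sup F=\infty$, then every $N$-monotone function on $F$ is $(2N-2)$-consistent.*

*Proof* The first assertion holds because two $N\times N$ matrices have at most $2N$ eigenvalues in total.

For the second, let $E\subset F$ have $2N-2$ points. The restrictions of $\mathcal O$ to $E$ form a closed convex cone, since (2) bounds the mass of $\mu$ in terms of two values of $g$. It therefore suffices to show that a linear functional on $\mathbb R^E$ which is nonnegative on this cone is nonnegative at $f$.

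Such a functional annihilates constants, so it has the form $u\mapsto(uP)[E]$ with $\deg P\le2N-4$. Applying it to $u(t)=1/(z-t)$ shows that $P(z)\ge0$ for $z\le0$. For $\eta>0$, the polynomial $P_\eta(t)=P(t)+\eta(1+t^2)^{N-2}$ is then positive outside some interval $(a,b)\supset E$ with $a,b\in F$. By the Markov–Lukács theorem, in the form [11, Lemma 7.2],
$$
P_\eta=S_0+(t-a)(t-b)S_1,
$$
where $S_0,S_1$ are sums of squares of degrees at most $2N-4$ and $2N-6$, with $S_1=0$ if $N=2$. Proposition 2.1(b) now gives
$$
(fP_\eta)[E]=(fS_0)[E]+\big(f\cdot(t-a)^2(t-b)^2S_1\big)[E\cup\{a,b\}]\ge0.
$$
Letting $\eta\to0$ completes the proof. $\square$

## 3 Extensions from balanced sets

In this section we show that two members of $\mathcal O$ which agree on a long balanced run can be joined without changing their common values. The first lemma does this under a sign condition. Each short block lets us move a definite part of the way towards the average of the two functions. We approach the average from both sides and remove the remaining small difference with a smooth cutoff.

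**Lemma 3.1** *There is a constant $C_n$ such that, for each $L\ge2$, some positive integer $M\le C_nL^d\log L$ has the following property. Let $g,h\in\mathcal O$ and $\Delta=h-g$. Let $B_1<\dots<B_{2M+2}$ be sets of $d$ zeros of $\Delta$ such that, for every $j$,*
$$
\max B_j\le L\min B_j,\qquad \Delta/\omega_{B_j}\ge0\ \text{ on }[\min B_j,\max B_j].\tag{4}
$$
*Then there is an admissible function which equals $g$ on $(0,\min B_1]$, equals $h$ on $[\max B_{2M+2},\infty)$, and equals $g$ at every zero of $\Delta$.*

*Proof* We choose $M$ at the end. Put $\theta=(1-L^{-d})^M$ and $\eta=(2L)^d\theta$, and assume $\eta\le1/2$.

*Step 1: the left blocks.* For $j=1,\dots,M$, let $b_j=\max B_j$ and
$$
\chi_j(t)=\prod_{y\in B_j}\frac{y}{b_j}\,\frac{t-b_j}{t-y},\qquad X_j=\frac12\Big(1-\prod_{i\le j}(1-\chi_i)\Big),\qquad X_0=0.
$$
We have $L^{-d}\le\chi_j\le1$ on $(-\infty,0]$ and $0\le\chi_j\le1$ on $[b_j,\infty)$. The poles of $X_j$ are simple zeros of $\omega_{B_1}\cdots\omega_{B_j}$ and lie strictly to the left of $b_j$. By Lemma 2.2, $g+X_j\Delta\in\mathcal O$. Furthermore,
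$$
(X_j-X_{j-1})\Delta=\tfrac12\chi_j\Delta\prod_{i<j}(1-\chi_i)=(t-b_j)^de_j(t),
$$
and $e_j(b_j)\ge0$ by (4). Hence Lemma 2.1 allows us to pass from $g+X_{j-1}\Delta$ to $g+X_j\Delta$ at $b_j$.

*Step 2: the right blocks.* For $j=1,\dots,M$, let $B'_j=B_{2M+3-j}$, $c_j=\min B'_j$ and
$$
\zeta_j(t)=\prod_{y\in B'_j}\frac{t-c_j}{t-y},\qquad Y_j=\frac12\Big(1+\prod_{i\le j}(1-\zeta_i)\Big),\qquad Y_0=1.
$$
Now $L^{-d}\le\zeta_j\le1$ on $(-\infty,0]$ and $0\le\zeta_j\le1$ on $(0,c_j]$. The poles of $Y_j$ lie strictly to the right of $c_j$, and $g+Y_j\Delta\in\mathcal O$. Since $Y_{j-1}-Y_j=\frac12\zeta_j\prod_{i<j}(1-\zeta_i)$, Lemma 2.1 allows us to pass from $g+Y_j\Delta$ on the left of $c_j$ to $g+Y_{j-1}\Delta$ on its right.

It remains to pass from $g+X_M\Delta$ to $H=g+Y_M\Delta$ inside $(b_M,c_M)$. The function $D=Y_M-X_M$ is finite and nonnegative on that interval. On $(-\infty,0]$ we have
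$$
0\le D\le\theta,\qquad \tfrac12-\tfrac\theta2\le X_M\le\tfrac12\le Y_M\le\tfrac12+\tfrac\theta2.\tag{5}
$$

*Step 3: an additional zero.* Let $B=B_{M+1}$, $B'=B_{M+2}$ and $b=\max B$.

If $\min B'\le2b$, set $\chi=0$ and $Z=\{b\}\cup B'$.

Otherwise, choose $z\in(\min B',\max B')\setminus B'$, which is possible because $d\geq2$, and set
$$
\chi(t)=\frac{\omega_B(z)}{(z-b)^d}\,\frac{(t-b)^d}{\omega_B(t)},\qquad Z=\{z\}\cup B'.
$$
Here $\chi(z)=1$, and the first factor lies in $[1,2^d]$ because $z>2b$.

In both cases $0\le\chi\le(2L)^d$ on $(-\infty,0]$. Put $X=X_M+\chi D$ and $G=g+X\Delta$. By (5),
$$
|X-\tfrac12|\le\eta,\qquad |Y_M-\tfrac12|\le\eta\qquad\text{on }(-\infty,0].\tag{6}
$$
The poles of $X$ are simple and are zeros of $\Delta$, so $G\in\mathcal O$. Since $D(b)\ge0$, condition (4) and Lemma 2.1 allow us to pass from $g+X_M\Delta$ to $G$ at $b$. The difference $H-G=(1-\chi)D\Delta$ vanishes at the $k$ points of $Z$. The interval $I=[\min Z,\max Z]$ lies in $[b,c_M)$, and the ratio of its endpoints is at most $2L$.

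*Step 4: the cutoff.* Let $0\le\psi\le1$ be a smooth function which is $0$ to the left of $I$ and $1$ to its right. We may take $|\psi^{(j)}|\le C|I|^{-j}$ for $1\le j\le k$, where $C$ depends only on $k$. Put $\varphi=G+\psi(H-G)$. Fix $q$, and write
$$
S=((g+h)q^2)^{(k)},\qquad u=(H-G)q^2.
$$
By Lemma 2.2, (3) and (6), both $(Gq^2)^{(k)}$ and $(Hq^2)^{(k)}$ lie between $(\frac12-\eta)S$ and $(\frac12+\eta)S$. Since $1\le\ell_\lambda(t)/\ell_\lambda(s)\le t/s$ for $s\le t$, formula (3) also gives $\max_IS\le(2L)^{k+1}\min_IS$.

By Rolle's theorem, each of $u,u',\dots,u^{(k-1)}$ has a zero in $I$. Hence, on $I$,
$$
|u^{(k-j)}|\le|I|^j\max_I|u^{(k)}|\le2\eta(2L)^{k+1}|I|^jS\qquad(1\le j\le k).
$$
The Leibniz rule now yields
$$
(\varphi q^2)^{(k)}\ge\Big(\tfrac12-\eta-2^{k+1}C(2L)^{k+1}\eta\Big)S\qquad\text{on }I.
$$
Because $\eta\le(2L)^d\exp(-ML^{-d})$, the bracket is positive for some $M\le C_nL^d\log L$. For this $M$, the function $\varphi$ is admissible and joins $G$ to $H$.

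Putting the pieces together gives an admissible function. On each piece it equals $g$ plus $\Delta$ times a multiplier which is finite on that piece. It therefore equals $g$ at every zero of $\Delta$. $\square$

Blocks of both parities allow us to remove the sign condition.

**Lemma 3.2** *Let $L,M$ be as in Lemma 3.1. Let $T\subset(0,\infty)$ have $(4M+4)w$ points, and suppose that any $w$ consecutive points of $T$ contain $L$-short blocks of both parities. If $g,h\in\mathcal O$ agree on $T$, then some admissible function equals $g$ on $(0,\min T]\cup T$ and equals $h$ on $[\max T,\infty)$.*

*Proof* Take $R$ from Lemma 2.3, and divide $T$ into $4M+4$ consecutive groups of $w$ points.

In each of the first $2M+2$ groups, choose an $L$-short block $B$ with an even number of points of $T$ to its right. Then $\omega_T/\omega_B>0$ on the convex hull of $B$, so $(R-g)/\omega_B\ge0$ there. Lemma 3.1 joins $g$ to $R$ across these groups.

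In each remaining group, choose an $L$-short block $B$ with an odd number of points of $T$ to its right. Then $(h-R)/\omega_B\ge0$ on its convex hull, and Lemma 3.1 joins $R$ to $h$.

Both functions retain the prescribed values on $T$, and both equal $R$ between the two halves of $T$. They combine to give the required function. $\square$

We can now prove the extension theorem.

**Theorem 3.1** *Let $n\ge2$, and let $F\subseteq(0,\infty)$ be $d$-balanced with constants $w$ and $L\ge2$. Let $M\le C_nL^d\log L$ be as in Lemma 3.1, and put*
$$
m=8(M+1)(w+2d).
$$
*Then every $m$-consistent function on $F$ extends to a member of $\mathcal P_n$.*

*Proof* By Lemma 2.4, it suffices to interpolate $f$ on a finite set $E\subseteq F$. We first enlarge $E$ to a finite balanced set $E'\subseteq F$. Let $a<b$ be adjacent points of $E$. If $F\cap(a,b)$ is finite, add all its points. Otherwise this set has an accumulation point in $[a,b]$. In that case add a *cluster* of $d+1$ of its points, with largest and smallest points in ratio at most $L$.

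Any $w+2d$ consecutive points of $E'$ contain $L$-short blocks of both parities. This is clear if they contain a whole cluster. If they do not, cluster points can occur only among the first $d$ and the last $d$ of them. The middle $w$ points then form a run of $F$, to which the hypothesis applies.

Put $W=(4M+4)(w+2d)$, so that $m=2W$. If $|E'|\le m$, consistency already gives an interpolant. Otherwise divide $E'$ into groups $T_1<\dots<T_r$ of $W$ points, the last possibly smaller. For $j<r$, choose $g_j\in\mathcal O$ which agrees with $f$ on $T_j\cup T_{j+1}$. For $2\le j\le r-1$, Lemma 3.2 joins $g_{j-1}$ to $g_j$ across the convex hull of $T_j$. These hulls are disjoint. The resulting function is therefore admissible, and it agrees with $f$ on $E'$. $\square$

For sets without isolated points, a number $m$ linear in $n$ suffices.

**Proposition 3.1** *If $F\subseteq(0,\infty)$ has no isolated points, then every $2k$-consistent function on $F$ extends to a member of $\mathcal P_n$.*

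*Proof* By Lemma 2.4, it suffices to interpolate at points $e_1<\dots<e_r$ of $F$, with $r\ge2$. Choose sets $Z_{i,j}\subset F$ of $k$ points which contain $e_i$ and shrink to $e_i$ as $j\to\infty$. Let $g_{i,j}\in\mathcal O$ interpolate $f$ on $Z_{i,j}\cup Z_{i+1,j}$.

On a fixed compact subinterval of $(0,\infty)$, formula (2) shows that every divided difference of order $\varepsilon$ of a member of $\mathcal O$ is comparable to the mass of its measure. Any two sets of $\varepsilon+1$ points of $F$ have a common interpolant, because $2\varepsilon+2\le2k$. Thus the divided differences of order $\varepsilon$ of $f$ are bounded on that interval. Consequently the measures of the $g_{i,j}$ have bounded mass. The values at $e_i$ and $e_{i+1}$ then bound their polynomial parts.

Along a subsequence, $g_{i,j}$ converges to some $g_i\in\mathcal O$, locally uniformly with all derivatives. By Rolle's theorem, $g_i-g_{i-1}$ has a zero of order at least $k$ at $e_i$ for $2\le i\le r-1$. Lemma 2.1 joins $g_1,\dots,g_{r-1}$ into an admissible interpolant. $\square$

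## 4 Characterizations of extension sets

To prove that the balance condition is necessary, we splice two members of $\mathcal O$ along a run. We first show that such a splice is always highly consistent. Compare [11, Corollary 7.3], which concerns matrix monotonicity on a union of two sets.

**Lemma 4.1** *Let $T$ be a run of $W$ points of $F\subseteq(0,\infty)$, and let $g,h\in\mathcal O$ agree on $T$. Define $f$ on $F$ to be $h$ to the left of $T$ and $g$ elsewhere. Then $f$ is $(W+1)$-consistent.*

*Proof* Let $E\subseteq F$ have at most $W+1$ points. Let $A$ and $B$ be its parts to the left and to the right of $T$. If either is empty, then $g$ or $h$ interpolates $f$ on $E$. Otherwise we may choose $Z\subseteq T\setminus E$ with $|Z|=|A|+|B|-1$.

We claim that $\omega_Z=P_A+P_B$, where $P_A$ vanishes on $A$, $P_B$ vanishes on $B$, and each is a nonnegative combination of products of $|Z|$ factors $t-x$ with $x>0$. We prove this by induction for all $A<Z<B$ with $|Z|\ge|A|+|B|-1$. It is trivial if $A$ or $B$ is empty. Otherwise take $a\in A$, $b\in B$ and $z\in Z$, and write
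$$
\omega_Z=\alpha(t-a)\omega_{Z\setminus\{z\}}+(1-\alpha)(t-b)\omega_{Z\setminus\{z\}},\qquad0<\alpha<1.
$$
Apply the induction hypothesis with $(A\setminus\{a\},B)$ in the first term and with $(A,B\setminus\{b\})$ in the second. This proves the claim.

All the products have the same sign on $(-\infty,0]$, so $\chi=P_A/\omega_Z$ takes values in $[0,1]$ there. Moreover, $\chi$ is $0$ on $A$, is $1$ on $B$, and is finite on $E\cap T$. By Lemma 2.2, $h+\chi(g-h)$ belongs to $\mathcal O$, and it interpolates $f$ on $E$. $\square$

The next lemma supplies a splice which cannot be extended.

**Lemma 4.2** *Let $s\ge n$, $W=2s+\varepsilon-1$ and $r=s-n+1$. For all sufficiently large $L$, depending only on $s$, the following holds. Suppose that $0<a<t_1<\dots<t_W<b$ and*
$$
t_{2j+d-1}\ge Lt_{2j}\qquad(j=1,\dots,r).\tag{7}
$$
*Then there are rational $g,h\in\mathcal O$ which agree on $T=\{t_1,\dots,t_W\}$, such that no $f\in\mathcal P_n(J)$ with $J\supset[a,b]$ satisfies*
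$$
f(a)=h(a),\qquad f=g\ \text{ on }T\cup\{b\}.\tag{8}
$$

*Proof* Note that $2r+d=W$. Put $\delta=2L^{-1/2}$, and assume $\delta\le1/2$. The constants $C$ and the constants in $O(\cdot)$ below depend only on $s$.

*Step 1: the two functions.* For $i=1,\dots,s$, let $p_i=4^it_{2i}$, and define
$$
Q(t)=\prod_{i=1}^s(t+p_i),\qquad \tilde Q(t)=\prod_{i=1}^s(t+2p_i),\qquad \Delta=\frac{\omega_T}{Q\tilde Q}.
$$
We have $p_1<2p_1<p_2<2p_2<\cdots$, with successive ratios at least $2$. The residues of $\Delta$ alternate in sign. They have sign $(-1)^{\varepsilon-1}$ at $-p_i$ and sign $(-1)^\varepsilon$ at $-2p_i$. The polynomial part of $\Delta$ has degree $\varepsilon-1$. Let $w_i$ be the absolute value of the residue at $-p_i$, and put
$$
g(t)=(-1)^\varepsilon\sum_{i=1}^s\frac{w_i}{t+p_i},\qquad h=g+\Delta.
$$
Since $(-1)^\varepsilon/(t+p)\in\mathcal O$ for $p>0$, both functions belong to $\mathcal O$. They agree on $T$. Two positive numbers $x,y$ in ratio at least $2$ satisfy $|x-y|\ge(x+y)/3$. Therefore
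$$
w_i\le C\,p_i\,\frac{\prod_{t\in T}(p_i+t)}{Q(p_i)^2}.\tag{9}
$$

*Step 2: a moving window.* For $j=0,\dots,r$, let
$$
T_j=\{t_{2j+1},\dots,t_{2j+d}\},\qquad q_j(t)=\prod_{i=j+1}^{j+n-1}(t+p_i).
$$
For $j=1,\dots,r$, let
$$
\Lambda_j(t)=\frac{(t-t_{2j-1})(t-t_{2j})}{(t+p_j)^2},\qquad R_j(t)=\frac{(t-t_{2j+d-1})(t-t_{2j+d})}{(t+p_{j+n-1})^2}.
$$
Then
$$
\frac{\omega_T}{Q^2}=\frac{\omega_{T_j}}{q_j^2}\prod_{l=1}^j\Lambda_l\prod_{l=j+1}^rR_l.\tag{10}
$$
Put $K_j=\prod_{l=j+1}^rR_l(0)>0$ and $v_j=K_j\,\omega_{T_j}/q_j^2$.

Set $x_0=a$ and $x_{r+1}=b$. For $1\le j\le r$, choose $x_j\notin T$ close to $\sqrt{t_{2j}t_{2j+d-1}}$. By (7), we can arrange that $x_0<x_1<\dots<x_{r+1}$ and
$$
t_{2j}\le\delta x_j,\qquad x_j\le\delta t_{2j+d-1}\qquad(j=1,\dots,r).\tag{11}
$$
Since $2(j+n-1)=2j+d+1-\varepsilon$, we also have
$$
t_{2j}\le p_j\le4^st_{2j},\qquad t_{2j+d-1}\le p_{j+n-1}\le4^st_{2j+d}.\tag{12}
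$$
It follows that $\Lambda_j(x_j)=1+O(\delta)$, and that $R_j(x)/R_j(0)=1+O(\delta)$ for $0\le x\le x_j$. Using (10), we obtain
$$
\frac{v_j(x_j)}{v_{j-1}(x_j)}=\frac{R_j(x_j)}{R_j(0)\Lambda_j(x_j)}=1+O(\delta)\qquad(j=1,\dots,r)\tag{13}
$$
and
$$
\frac{\Delta(x_0)}{v_0(x_0)}=\frac{Q(x_0)}{\tilde Q(x_0)}\prod_{l=1}^r\frac{R_l(x_0)}{R_l(0)}\ge2^{-s}-C\delta.\tag{14}
$$

*Step 3: the contribution of $g$.* For $0\le j\le r$, the set $X_j=T_j\cup\{x_j,x_{j+1}\}$ has $k+1$ points. We claim that
$$
\frac{x_{j+1}-x_j}{K_j}\,(gq_j^2)[X_j]\le C\delta.\tag{15}
$$
Polynomial division gives
$$
(gq_j^2)[X_j]=\sum_{i=1}^s\frac{w_i\,q_j(-p_i)^2}{(p_i+x_j)(p_i+x_{j+1})\prod_{t\in T_j}(p_i+t)}.
$$
The terms with $j<i<j+n$ vanish. For any other $i$, write $p=p_i$. From (9) and $|q_j(-p)|\le q_j(p)$ we get
$$
\frac{w_i\,q_j(-p)^2}{\prod_{t\in T_j}(p+t)}\le Cp\prod_{l=1}^j\frac{(p+t_{2l-1})(p+t_{2l})}{(p+p_l)^2}\prod_{l=j+1}^r\frac{(p+t_{2l+d-1})(p+t_{2l+d})}{(p+p_{l+n-1})^2}.
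$$
By (12), the first product is at most $1$, and the second is at most
$$
CK_j\prod_{l=j+1}^r\frac{1+p/t_{2l+d-1}}{1+p/t_{2l+d}}\le CK_j\Big(1+\frac{\delta p}{x_{j+1}}\Big).
$$
For the last inequality, each numerator after the first is at most the preceding denominator, and (11) bounds the first numerator. When $j=r$ the product is empty.

Thus the $i$th term contributes to the left side of (15) at most
$$
C\,\frac{p}{p+x_j}\cdot\frac{x_{j+1}+\delta p}{x_{j+1}+p}.
$$
Both fractions are at most $1$. If $i\le j$, then $p\le4^s\delta x_j$, so the first is $O(\delta)$. If $i\ge j+n$, then $j<r$ and $p\ge t_{2j+d+1}\ge x_{j+1}/\delta$, so the second is at most $2\delta$. This proves (15).

*Step 4: the contradiction.* Suppose that $f\in\mathcal P_n(J)$ satisfies (8), and put $u=f-g$. Since $u$ vanishes on $T_j$,
$$
\frac{x_{j+1}-x_j}{K_j}\,(uq_j^2)[X_j]=\frac{u(x_{j+1})}{v_j(x_{j+1})}-\frac{u(x_j)}{v_j(x_j)}.
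$$
Proposition 2.1(a) gives $(fq_j^2)[X_j]\ge0$. Together with (15), this yields
$$
\frac{u(x_{j+1})}{v_j(x_{j+1})}\ge\frac{u(x_j)}{v_j(x_j)}-C\delta\qquad(j=0,\dots,r).\tag{16}
$$
Now $u(x_0)=\Delta(x_0)$. Start from (14) and apply (16) and (13) alternately. For small $\delta$ we obtain
$$
\frac{u(b)}{v_r(b)}\ge2^{-s}-C\delta>0.
$$
This contradicts $u(b)=0$. $\square$

Combining the two sections gives the characterization.

**Theorem 4.1** *Let $n\ge2$ and $F\subseteq(0,\infty)$.*

(i) *$F$ is an extension set of order $n$ for monotone functions if and only if it is $(2n-2)$-balanced.*

(ii) *$F$ is an extension set of order $n$ for convex functions if and only if it is $(2n-1)$-balanced.*

*In particular, the extension sets for SOC-monotone functions are the 2-balanced sets, and those for SOC-convex functions are the 3-balanced sets.*

*Proof* Sufficiency is Theorem 3.1. Suppose that $F$ is not $d$-balanced, and fix $m$. Choose $s\ge n$ with $W=2s+\varepsilon-1\ge m$, and take $L$ as in Lemma 4.2. Some run of $W+3$ points of $F$ has no $L$-short block of one of the two parities. Delete its first or its last point, according to that parity, and label the remaining points $a,t_1,\dots,t_W,b$, so that (7) holds.

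Take $g,h$ from Lemma 4.2, and define $f$ on $F$ as in Lemma 4.1. Then $f$ is $m$-consistent and has no extension in $\mathcal P_n$. Since $m$ was arbitrary, $F$ is not an extension set. The last assertion is the case $n=2$, by [5, 15]. $\square$

For monotone functions, Lemma 2.5 turns Theorem 4.1 and Proposition 3.1 into statements about matrices with spectra in $F$.

**Corollary 4.1** *Let $n\ge2$, and let $F\subseteq(0,\infty)$ satisfy $\inf F=0$ and $\sup F=\infty$. There is an $N$ such that every $N$-monotone function on $F$ has an $n$-monotone extension to $(0,\infty)$ if and only if $F$ is $(2n-2)$-balanced. If $F$ has no isolated points, then $N=2n$ suffices.*

The next corollary strengthens the nonextendability to intervals in [11, Theorem 7.5]. No finite order on the set guarantees even order two on the interval.

**Corollary 4.2** *Let $N\ge2$.*

(a) *There is a function on $2N+2$ positive numbers which has an operator monotone interpolant on $(0,\infty)$ for each proper subset, but has no SOC-monotone extension to any open interval. This function is $N$-monotone.*

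(b) *There is a function on $2N+3$ positive numbers which has an operator convex interpolant on $(0,\infty)$ for each proper subset, but has no SOC-convex extension to any open interval.*

*Proof* Apply Lemmas 4.1 and 4.2, with $n=2$ and $s=N$, to $W+2$ consecutive terms of a geometric progression with a sufficiently large ratio. The last assertion of (a) follows from Lemma 2.5. $\square$

The half-line is only a normalization. Any open interval $J\ne\mathbb R$ is the image of $(0,\infty)$ under an increasing map $\tau(t)=(\alpha t+\beta)/(\gamma t+\delta)$ with $\gamma t+\delta>0$. If $\tilde u(t)=(\gamma t+\delta)^{k-1}u(\tau(t))$ and $|X|=k+1$, then
$$
\tilde u[X]=\frac{(\alpha\delta-\beta\gamma)^k}{\prod_{x\in X}(\gamma x+\delta)}\,u[\tau(X)].
$$
By Proposition 2.1(a), the map $f\mapsto(\gamma t+\delta)^{\varepsilon-1}f\circ\tau$ therefore identifies $\mathcal P_n(J)$ with $\mathcal P_n$ for all $n$. Thus Theorem 4.1 applies to $F\subseteq J$, with consistency understood on $J$ and the balance condition imposed on $\tau^{-1}(F)$.

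## 5 Examples and applications

We first apply Theorem 4.1 to some concrete sets. For $r\ge1$, let
$$
F_r=\{\,i\,2^{j^2}:1\le i\le r,\ j\ge r\,\}.
$$
This set consists of groups of $r$ points. The ratios within a group are bounded, and the ratios between successive groups tend to infinity.

**Proposition 5.1** *Let $n\ge2$.*

(a) *For every $\rho>1$, the set $\{\rho^j:j\in\mathbb Z\}$ is an extension set of order $n$ in both the monotone and the convex case. The least sufficient $m$ tends to infinity with $\rho$.*

(b) *In both cases, $F_r$ is an extension set of order $n$ if and only if $r\ge2n-1$.*

(c) *The set $F_2$ is not an extension set for SOC-monotone functions. Deleting the larger point from every second pair makes it one. The resulting set is still not an extension set for SOC-convex functions.*

*Proof* (a) Every block has ratio $\rho^{d-1}$, so the set is $d$-balanced. For each fixed $s$, condition (7) holds with the required $L$ once $\rho$ is large. Lemmas 4.1 and 4.2 give the second assertion.

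(b) For fixed $L$, every $L$-short block sufficiently far to the right lies within one group. If $r<d$, there are no such blocks. If $r>d$, each group contains short blocks of both parities. If $r=d$, the blocks are the groups themselves, and both parities occur exactly when $d$ is odd. For both $d=2n-2$ and $d=2n-1$, the condition is therefore $r\ge2n-1$.

(c) The first assertion follows from (b). After the deletion, successive remaining pairs start three positions apart, so the set is 2-balanced. It is not 3-balanced, since no group has three points. $\square$

By Corollary 4.2, a criterion for SOC-monotone interpolation must couple all the data. We now give such a criterion. We use the classical fact that a nonconstant function on an open interval is 2-monotone if and only if it is a primitive of $c^{-2}$ for a positive concave function $c$ [6, Chapter VII]. This is the monotone analogue of [5, Corollary 4.3(b)]. Constant data are trivial, so we may assume that the values are strictly increasing.

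**Proposition 5.2** *Let $r\ge2$, $0<t_1<\dots<t_r$ and $y_1<\dots<y_r$. Put $h_i=t_{i+1}-t_i$ and $\delta_i=(y_{i+1}-y_i)/h_i$. There is an SOC-monotone function $f$ on $(0,\infty)$ with $f(t_i)=y_i$ for all $i$ if and only if there are real numbers $a_i,b_i$ $(i\le r)$ and $\gamma_i$ $(i<r)$ such that $t_1b_1\le a_1$, $b_r\ge0$ and, for every $i<r$,*
$$
\gamma_i\ge\delta_i,\qquad
\begin{bmatrix}a_i&\gamma_i\\ \gamma_i&a_{i+1}\end{bmatrix}\succeq O,\qquad
\begin{bmatrix}\delta_i&a_i&a_{i+1}\\ a_i&a_i+h_ib_i&\gamma_i\\ a_{i+1}&\gamma_i&a_{i+1}-h_ib_{i+1}\end{bmatrix}\succeq O.\tag{17}
$$

*Proof* We seek a positive concave function $c$ on $(0,\infty)$ such that $c^{-2}$ has mean $\delta_i$ on $[t_i,t_{i+1}]$ for each $i$. The conditions (17) force $a_i>0$. Given $a_i>0$ and $b_i$, put
$$
c_i=a_i^{-1/2},\qquad T_i(t)=c_i+c_i^3b_i(t-t_i).
$$
These will be the value and a supporting line of $c$ at $t_i$. Fix $i<r$, and write
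$$
A=\frac{T_i(t_{i+1})}{c_{i+1}}-1,\qquad B=\frac{T_{i+1}(t_i)}{c_i}-1,\qquad z=\frac1{\delta_ic_ic_{i+1}}-1.
$$

A concave function on $[t_i,t_{i+1}]$ with end values $c_i,c_{i+1}$ and lying below $T_i,T_{i+1}$ exists exactly when $A,B\ge0$. These functions then form a convex family. Its least member is the chord, and its greatest member is $\min(T_i,T_{i+1})$.

For a positive affine function on an interval, the mean of its inverse square is the reciprocal of the product of its end values. The chord therefore gives the mean $1/(c_ic_{i+1})$. If $A+B>0$, the two lines meet at the fraction $c_iB/(c_iB+c_{i+1}A)$ of the interval, at the height $c_ic_{i+1}(A+B+AB)/(c_iB+c_{i+1}A)$. Their minimum gives the mean
$$
\frac{A+B}{c_ic_{i+1}(A+B+AB)}.
$$
Consequently the mean $\delta_i$ is attained in this family if and only if
$$
A,B\ge0,\qquad0\le z\le\frac{AB}{A+B},\tag{18}
$$
where the quotient is read as $0$ when $A=B=0$.

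We next compare (18) with (17). Put $\eta=\gamma_ic_ic_{i+1}$. The first two conditions in (17) say that $(1+z)^{-1}\le\eta\le1$. Multiply the $3\times3$ matrix on both sides by $\sqrt{c_ic_{i+1}}\operatorname{diag}(1,c_i/c_{i+1},c_{i+1}/c_i)$, and take the Schur complement of its first entry. The third condition becomes
$$
\begin{bmatrix}A-z&\eta-1-z\\ \eta-1-z&B-z\end{bmatrix}\succeq O.
$$
The range of $\eta$ is nonempty exactly when $z\geq0$, and the best choice is then $\eta=1$. Thus a suitable $\gamma_i$ exists if and only if $0\le z\le\min(A,B)$ and $(A-z)(B-z)\ge z^2$. This is equivalent to (18).

Finally, the two remaining inequalities of the proposition say that $T_1(0)\ge0$ and that $T_r$ is nondecreasing. Supporting lines of a positive concave function on $(0,\infty)$ have these properties, which proves necessity.

Conversely, choose $c$ on each $[t_i,t_{i+1}]$ according to (18), and continue it by $T_1$ on $(0,t_1]$ and by $T_r$ on $[t_r,\infty)$. The resulting function is positive. It is concave on each piece and is supported locally by $T_i$ at $t_i$, so it is concave on $(0,\infty)$. A suitable primitive of $c^{-2}$ is the required interpolant. $\square$

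The conditions of Proposition 5.2 are linear jointly in the values $y_i$ and the auxiliary variables. They can therefore be used as exact constraints when fitting an SOC-monotone function to strictly increasing values.

We have not obtained a corresponding finite test for SOC-convex functions or for $n\ge3$. We also do not claim that the bounds on $m$ in Theorem 3.1 and Proposition 3.1 are optimal.
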